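# A restart proof of convergence for a conjugate gradient projection method for equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C30, 65K05

**Keywords:** Nonlinear equations; Projection method; Conjugate gradient method; Automatic restart; Global convergence

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Zheng, Yang and Liang for their three-term conjugate gradient projection method. If the residuals stayed away from zero, the line search would make the direction asymptotically orthogonal to the residual. The recursion would then restart along the negative residual, which is a contradiction. The proof uses no upper bound on the directions, no lower bound on the step-sizes and no Lipschitz constant. It shows that every infinite sequence of iterates converges to a solution, provided that $F$ is continuous, a solution exists, and the original weakened monotonicity condition holds. The parameters must satisfy $8\sigma_1>(1+\sigma_2)^2$, which the original parameter conditions imply.

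## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. We consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many methods for (1.1) descend from the hyperplane projection technique of Solodov and Svaiter [1]. A line search along a direction $d_k$ produces a hyperplane that separates the iterate $x_k$ from the solutions, and $x_k$ is projected onto it. Conjugate gradient (CG) directions suit large problems because they need little storage. Xiao and Zhu [2] used them for compressive sensing, and Liu and Feng [3] developed a related method. Building on [3], Zheng, Yang and Liang [4] introduced a three-term direction with parameters $\sigma_1,\sigma_2$. Their main result [4, Theorem 3.1] is that $\liminf_{k\to\infty}\|F(x_k)\|=0$ for suitable parameters, if (1.1) is solvable and $F$ is Lipschitz continuous and satisfies a weakened monotonicity condition.

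Proofs of such results usually rest on two estimates with constants $\Gamma,C>0$:

$$F(x_k)^Td_k\le-\Gamma\|F(x_k)\|^2,\qquad \|d_k\|\le C\|F(x_k)\|. \tag{1.2}$$

Ou and Li [5] gave a unified analysis of this class of methods. The shortest complete argument known to us is the version that appears in Jin, Wang and Deng [6, Theorem 4.1]. It treats continuous monotone maps, assumes both estimates in (1.2), and passes to convergent subsequences of the iterates and directions. Kimiaei, Shabani and Breuß [7] enforce such estimates by correcting and rescaling the direction.

The proof in [4] instead distinguishes two cases and bounds the step-size from below. Its last step deduces the conclusion from a quotient tending to zero, with $\|F(x_k)\|^2$ in the numerator and $\|d_k\|$ in the denominator. This also needs an upper bound on $\|d_k\|$, which is true but is not proved there. Hamiss, Alshahrani and Syed [8, Theorem 3] follow the same route for a spectral variant.

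In this paper we prove the theorem of [4] without the second estimate in (1.2). Powell [9] observed that some CG methods return automatically to steepest descent after a short step, and Gilbert and Nocedal [10] used this property to prove convergence in unconstrained minimization. For the direction of [4], a short step alone does not force a restart: the previous direction must also be nearly orthogonal to the residual. Our observation is that, if the method stalls, the last rejected trial point of the line search supplies this orthogonality. We have not found this argument in the literature on projection methods.

The other ingredients are standard, and we prove them in full. The descent estimate is that of Hager and Zhang [11], adapted in [4] and written here as a completed square. The distance estimate goes back to [1].

Section 2 recalls the method and proves the descent property. Section 3 contains the convergence proof, and Section 4 concludes. We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

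## 2. Algorithm

Let $P_\Omega(x)$ be the point of $\Omega$ nearest to $x$. This map fixes the points of $\Omega$ and satisfies

$$\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|,\qquad x,y\in\mathbb R^n. \tag{2.1}$$

The directions of [4] are

$$d_0=-F_0,\qquad d_k=-\sigma_1F_k+\beta_kd_{k-1}+\sigma_2c_kw_{k-1}\quad(k\ge1), \tag{2.2}$$

where

$$y_{k-1}=F_k-F_{k-1},\qquad \lambda_k=1+\max\Big\{0,-\frac{y_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}\Big\},\qquad w_{k-1}=y_{k-1}+\lambda_kd_{k-1},$$

$$c_k=\frac{F_k^Td_{k-1}}{w_{k-1}^Td_{k-1}},\qquad \beta_k=\frac{F_k^Tw_{k-1}-2c_k\|w_{k-1}\|^2}{w_{k-1}^Td_{k-1}}.$$

**Algorithm 2.1** ([4]).

*Step 1.* Choose $x_0\in\mathbb R^n$, $\rho\in(0,1)$, $\beta,\sigma,\sigma_1,\sigma_2>0$ and a tolerance $\varepsilon\ge0$. Put $k=0$.

*Step 2.* Stop if $\|F_k\|\le\varepsilon$.

*Step 3.* Form $d_k$ from (2.2).

*Step 4.* Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

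$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.3}$$

*Step 5.* Put $x_{k+1}=P_\Omega(x_k-\tau_kF(z_k))$, where $\tau_k=F(z_k)^T(x_k-z_k)/\|F(z_k)\|^2$.

*Step 6.* Increase $k$ by one and return to Step 2.

We require

$$8\sigma_1>(1+\sigma_2)^2. \tag{2.4}$$

The theorem of [4] relies on the conditions $\sigma_1\le1$ and $8\sigma_1^2>(1+\sigma_2)^2$, which are imposed in [4, Lemma 2.1]. They imply (2.4), since $\sigma_1\ge\sigma_1^2$.

**Lemma 2.1.** *Suppose that (2.4) holds, and let $\Gamma=\min\{1,\ \sigma_1-(1+\sigma_2)^2/8\}>0$. Whenever Step 3 is reached, $d_k$ is well defined and*

$$F_k^Td_k\le-\Gamma\|F_k\|^2,\qquad\text{and hence}\qquad\|d_k\|\ge\Gamma\|F_k\|>0. \tag{2.5}$$

**Proof.** The case $k=0$ is clear. For $k\ge1$, induction gives $d_{k-1}\ne0$. The choice of $\lambda_k$ then gives $w_{k-1}^Td_{k-1}\ge\|d_{k-1}\|^2>0$, so $d_k$ is defined. With $p=c_kw_{k-1}$ we have $\beta_kF_k^Td_{k-1}=F_k^Tp-2\|p\|^2$. Therefore

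$$
\begin{aligned}
F_k^Td_k&=-\sigma_1\|F_k\|^2+(1+\sigma_2)F_k^Tp-2\|p\|^2\\
&=-\Big(\sigma_1-\frac{(1+\sigma_2)^2}{8}\Big)\|F_k\|^2-2\Big\|p-\frac{1+\sigma_2}{4}F_k\Big\|^2\le-\Gamma\|F_k\|^2 .
\end{aligned}
$$

The second assertion follows from the Cauchy–Schwarz inequality, since $F_k\neq0$. ∎

**Lemma 2.2.** *Under (2.4), the step-size in Step 4 exists.*

**Proof.** As $\alpha\to0$, the left side of (2.3) tends to $-F_k^Td_k>0$ by continuity of $F$, and the right side tends to $0$. ∎

## 3. Convergence analysis

As in [4], we study infinite sequences generated by Algorithm 2.1. Thus $F_k\ne0$ for all $k$, and also $F(z_k)\ne0$, since Step 5 divides by its norm. The assumptions are those of [4], with Lipschitz continuity relaxed to continuity.

**Assumption 3.1.** The set $S$ of solutions of (1.1) is nonempty.

**Assumption 3.2.** $F$ is continuous on $\mathbb R^n$.

**Assumption 3.3.** $F(y)^T(y-x^*)\ge0$ for all $x^*\in S$ and $y\in\mathbb R^n$.

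**Lemma 3.1.** *Suppose that Assumptions 3.1 and 3.3 hold, and that Algorithm 2.1 generates infinite sequences $\{x_k\}$ and $\{z_k\}$. Then $\|x_k-x^*\|$ is non-increasing for each $x^*\in S$, and*

$$z_k-x_k\to0,\qquad x_{k+1}-x_k\to0.$$

**Proof.** Put $u_k=F(z_k)/\|F(z_k)\|$ and $t_k=u_k^T(x_k-z_k)$, so that $x_{k+1}=P_\Omega(x_k-t_ku_k)$. The test (2.3) gives $t_k\ge\sigma\|z_k-x_k\|^2$, and Assumption 3.3 with $y=z_k$ gives $u_k^T(x_k-x^*)\ge t_k$. By (2.1),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-t_ku_k\|^2\le\|x_k-x^*\|^2-t_k^2.$$

Hence the distances are non-increasing and $t_k\to0$, which gives $z_k-x_k\to0$. For $k\ge1$ we have $x_k\in\Omega$, so (2.1) also gives $\|x_{k+1}-x_k\|\le t_k\to0$. ∎

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 and (2.4) hold, and that Algorithm 2.1 generates an infinite sequence $\{x_k\}$. Then*

$$\liminf_{k\to\infty}\|F_k\|=0. \tag{3.1}$$

*Moreover, $\{x_k\}$ converges to a point of $S$.*

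**Proof.** By Lemma 3.1, $\{x_k\}$ is bounded. Since $F$ is bounded and uniformly continuous on bounded sets, $\{F_k\}$ is bounded and $y_k=F_{k+1}-F_k\to0$.

Suppose that (3.1) fails. Then (2.5) gives

$$\liminf_{k\to\infty}\|d_k\|>0. \tag{3.2}$$

Write $e_k=d_k/\|d_k\|$ and $r_k=w_k/\|d_k\|$.

*The line search forces orthogonality.* By Lemma 3.1 and (3.2), $\alpha_k=\|z_k-x_k\|/\|d_k\|\to0$. So for large $k$ the step $\alpha_k/\rho$ was tried and rejected. Its trial point $z_k'=x_k+\rho^{-1}(z_k-x_k)$ satisfies $z_k'-x_k\to0$, and hence $F(z_k')-F_k\to0$. Dividing the failed test (2.3) by $\|d_k\|$, we obtain

$$0\le-F_k^Te_k\le\|F(z_k')-F_k\|+\sigma\|z_k'-x_k\|\,\|F(z_k')\|\to0, \tag{3.3}$$

where the first inequality comes from (2.5).

*Orthogonality forces a restart.* Since $0\le\lambda_{k+1}-1\le\|y_k\|/\|d_k\|$, we have

$$\|r_k-e_k\|\le2\|y_k\|/\|d_k\|\to0.$$

Thus $r_k^Te_k\to1$ and $\|r_k\|\to1$. From (3.3) and $y_k\to0$ we get $F_{k+1}^Te_k\to0$, and so also $F_{k+1}^Tr_k\to0$. By the definitions of $c_{k+1}$ and $\beta_{k+1}$,

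$$c_{k+1}\|d_k\|=\frac{F_{k+1}^Te_k}{r_k^Te_k}\to0,\qquad
\beta_{k+1}\|d_k\|=\frac{F_{k+1}^Tr_k-2c_{k+1}\|d_k\|\,\|r_k\|^2}{r_k^Te_k}\to0.$$

The last two terms of (2.2) therefore tend to zero, that is, $d_k+\sigma_1F_k\to0$. Together with (3.3), this gives

$$\|d_k\|=(d_k+\sigma_1F_k)^Te_k-\sigma_1F_k^Te_k\to0,$$

contrary to (3.2). This proves (3.1).

For the last assertion, (3.1) and boundedness give a cluster point $\bar x$ of $\{x_k\}$ with $F(\bar x)=0$. Since $\Omega$ is closed, $\bar x\in S$. By Lemma 3.1, $\|x_k-\bar x\|$ is non-increasing, so it tends to $0$. ∎

The following remarks are not needed for the proof.

**Remark 3.1 (what is avoided).** To complete the argument of [4], or to apply that of [6], one would first have to bound the directions. If $F$ has Lipschitz constant $L$, this can be done for $k\ge2$ through the chain

$$\|y_{k-1}\|\le L\|x_k-x_{k-1}\|\le L\beta\|d_{k-1}\|,\qquad \|w_{k-1}\|\le q\|d_{k-1}\|,\qquad q=1+2L\beta,$$

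$$|c_k|\le\frac{\|F_k\|}{\|d_{k-1}\|},\qquad|\beta_k|\le(q+2q^2)\frac{\|F_k\|}{\|d_{k-1}\|},\qquad\|d_k\|\le\big(\sigma_1+(1+\sigma_2)q+2q^2\big)\|F_k\|.$$

After that, one still needs the step-size estimate and case distinction of [4], or the subsequence argument of [6]. The proof of (3.1) above uses none of these steps.

**Remark 3.2 (the parameters).** The statement of [4, Theorem 3.1] does not repeat the parameter conditions on which its proof depends. Some restriction is necessary even for the algorithm to run. Take $\Omega=\mathbb R$, $F(x)=x$, $x_0=1$, $\beta=1/2$, $\sigma=1$ and $\varepsilon<1/2$. Then $x_1=1/2$ and $d_1=(\sigma_2-\sigma_1-1)/2$. If $\sigma_2>1+\sigma_1$, no $\alpha>0$ satisfies (2.3) at $k=1$.

**Remark 3.3 (termination).** As formulated in [4], Step 5 is undefined when $F(z_k)=0$. Making the inequality (2.3) strict excludes this event and leaves all the proofs valid. With that convention, Assumptions 3.1–3.3 and (2.4) imply that the algorithm stops at Step 2 after finitely many iterations for every $\varepsilon>0$.

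## 4. Conclusion

We have proved the convergence theorem of Zheng, Yang and Liang by showing that a stalled iteration would restart itself. The direction would become both orthogonal and parallel to the residual, which is impossible. This argument replaces the usual upper bound on the directions and lower bound on the step-sizes. Under Assumptions 3.1–3.3 and (2.4), it shows that every infinite sequence of iterates converges to a solution, without Lipschitz continuity.
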